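# Round complexity of minimizing a monotone submodular function on two variables per inequality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hochbaum showed that a nonnegative monotone submodular function can be minimized within a factor of 2 subject to constraints with two variables per inequality, on sets and on multi-sets. We determine how far this result can be parallelized. The measure is the number of rounds of value queries used by a randomized algorithm that makes polynomially many queries in N, the sum of the ranges of the variables.

For every fixed ε > 0 and every factor ρ with 2+ε ≤ ρ ≤ N, the number of rounds that is necessary and sufficient is Θ(log N / log(ρ log N)). In particular, every constant factor above 2 takes Θ(log N / log log N) rounds. The lower bound holds for a matroid rank function over a totally unimodular system, even with 2^{√N} queries. We also attain the factor 2 exactly in O(log N) rounds, which is optimal up to a factor O(log log N).

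## 1 Introduction

We study how many of the queries in an approximation algorithm for submodular minimization on two variables per inequality must wait for the answers to earlier queries. The problem, introduced by Hochbaum [1], is

$$
\text{(SM2-multi)}\qquad
\begin{array}{ll}
\min & f(x)\\
\text{subject to} & a_{ij}x_i+b_{ij}x_j\ge c_{ij}\quad\text{for each given constraint},\\
& x_j\in\{0,1,\dots,u_j\}\quad\text{for all } j\in V .
\end{array}
$$

The constraints are explicit and are assumed feasible. The function f is given by a value oracle. It is nonnegative and submodular: f(x)+f(y) ≥ f(x∧y)+f(x∨y). Unless stated otherwise it is also *monotone*: x ≤ y implies f(x) ≤ f(y). The case in which all u_j = 1 is called SM2. We write N = Σ_j u_j, so N = |V| for SM2.

An algorithm uses r *rounds* if it submits its queries in r batches, each depending only on its random bits and on the answers to earlier batches. It is a *ρ-approximation* if, with probability at least 2/3, it returns a feasible solution of value at most ρ times the optimum.

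**Theorem 1.** *Fix ε > 0 and let 2+ε ≤ ρ ≤ N. For SM2 and SM2-multi with a monotone objective, the least number of rounds of a ρ-approximation that makes poly(N) queries is*

$$\Theta\!\left(\frac{\log N}{\log(\rho\log N)}\right).$$

*The constant in the upper bound depends on ε. The lower bound holds even with 2^{√N} queries and unlimited computation.*

**Theorem 2.** *SM2 and SM2-multi with a monotone objective have a 2-approximation that makes poly(N) queries in O(log N) rounds.*

Our algorithms use polynomially many arithmetic operations and random draws. Only oracle rounds are counted, and neither the polynomials nor the constants are optimized.

### 1.1 Related research

Factor 2 algorithms for submodular vertex cover are due to Goel et al. [3], Iwata and Nagano [4], and Koufogiannakis and Young [5]. Hochbaum [1] extended the factor to SM2-multi when the objective is monotone or the constraints have the round-up property. These algorithms minimize a submodular function, solve a convex program, or treat the constraints one at a time. Every fixed factor below 2 requires exponentially many queries [3].

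The closest parallel result is in [6]. It gives a 2-approximation in O(log N) communication rounds for linear covering programs with two variables per constraint. It also gives a polylogarithmic bound for submodular costs that can be computed locally. A general oracle function need not have such locality, and we know of no earlier polylogarithmic bound for it.

For linear vertex cover in a distributed network of degree Δ, the bound log Δ / log log Δ appears in both algorithms [9, 10] and lower bounds [11]. A similar bound holds for an unknown bipartite graph accessed by demand queries [12]. In those models the difficulty lies in learning the graph. Here the constraints are known and the objective is hidden.

Balkanski and Singer [7] initiated the study of rounds for submodular maximization. For unconstrained non-monotone minimization, Chakrabarty, Chen and Khanna [8] proved that polynomially many queries require Ω̃(N^{1/3}) rounds, even for integer values in [−N, N]. A finite-factor approximation, run on f−c for all these values c in parallel, would minimize f exactly. So the monotonicity assumption in Theorems 1 and 2 cannot be replaced by the round-up property.

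Several of our tools are borrowed.

- The reduction in Section 3.1 follows the treatment of minimum cost 2SAT by Gusfield and Pitt [13].
- Sampling an endpoint in inverse proportion to its cost is Pitt's rule [14].
- Stability under exponentially decaying perturbations is from Kalai and Vempala [15].
- Multiplicative steps of size a power of log N appear in [10].
- Removing bias by stopping a telescoping series at random is as in Rhee and Glynn [16].
- The lower bound combines hidden sets in truncated rank functions [3, 17] with layers as in [7].

### 1.2 Contributions here

When many elements are added in one round, they lower one another's marginal values. The two sides of a constraint then pay unequal amounts, and the usual charging argument fails. We give two ways to restore the balance. The first permits large steps and repays the imbalance over later rounds. The second removes the imbalance in expectation, using a constant expected number of rounds per step.

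**Summary of contributions** (all for monotone objectives):

1. A factor 2+ε is attained in O(log N / log log N) rounds for fixed ε. A factor ρ ∈ [log N, N] is attained in O(log N / log ρ) rounds.
2. The factor 2 is attained in O(log N) rounds.
3. The bounds in item 1 are optimal, already for the constraints x_a + x_{a′} ≥ 1 on disjoint pairs.

## 2 Notations and preliminaries

Logarithms are binary unless a base is shown. For a set function, f(Y|S) = f(Y∪S) − f(S). For a vector b, b(Y) = Σ_{a∈Y} b_a.

In the *pair cover* problem, a set H of n elements is partitioned into pairs e = {a, a′}. A *cover* is a set that meets every pair. The goal is a cover minimizing a monotone submodular function f. This is the monotone case of the switching problem of [4]. Some optimal cover has exactly one element of each pair, and we always choose such a cover.

Let opt(S) be the minimum of f(C|S) over covers C. An instance is *normal* if f(∅) = 0 and f({a}) ≤ 1 for all a. Then f ≤ n, and the optimum is OPT = opt(∅). Each function f(·|S) is again normal. We assume throughout that n is large.

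**Gains.** Suppose the elements of X are added to S in some order. The *gain* b_a of a ∈ X is its marginal value when it is added. Put b_a = 0 outside X. Then

$$b(H)=f(X|S),\qquad b(Y)\le f(Y|S)-f(Y|S\cup X)\le f(Y|S)\quad\text{for all }Y. \tag{1}$$

The first inequality is a rearrangement of f(X|S∪Y) ≤ b(X∖Y), which follows from submodularity.

Define Φ(S) = f(S) + 2·opt(S). If C attains opt(S), then (1) gives

$$\mathrm{opt}(S\cup X)\le \mathrm{opt}(S)-b(C),\qquad \Phi(S\cup X)-\Phi(S)\le b(H\setminus C)-b(C). \tag{2}$$

So Φ does not increase in expectation when the two elements of every pair have equal expected gains.

**Packings.** A *packing* assigns a number y_e ≥ 0 to each pair so that, for every Y ⊆ H, the pairs meeting Y have total at most f(Y). Its size |y| = Σ_e y_e is at most OPT.

**Random sets.** For x ≥ 0, the set R(x) contains each a independently with probability min(1, x_a).

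**Estimates.** We need the means of nonnegative random variables whose second moment, after scaling, is at most 1. By Chebyshev's inequality, the average of n^{18} samples has error at most n^{−4}, except with probability n^{−10}. The samples are taken in one round.

Each algorithm for normal instances makes at most n² estimates. We analyze it as if every estimate with a larger error were replaced by the true mean. The actual algorithm returns H if it exceeds its round bound or reaches an undefined step. Since f ≤ n, this convention changes the expected cost by o(1).

## 3 The submodular minimization problems covered here

Table 1 summarizes the bounds.

| Factor | Rounds, with poly(N) queries and monotone f |
|---|---|
| fixed ρ < 2 | impossible [3] |
| ρ = 2 | Ω(log N / log log N) and O(log N) |
| 2+ε ≤ ρ ≤ log N, ε fixed | Θ(log N / log log N) |
| log N ≤ ρ ≤ N | Θ(log N / log ρ) |

*Table 1. Rounds needed for SM2 and SM2-multi.*

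For monotone objectives, the upper bounds apply to the vertex cover, MIN-2SAT, MINSAT, biclique node deletion and clique edge deletion problems of [1]. Each of these contains pair cover, with at most a quadratic increase in size:

- For vertex cover, take a perfect matching.
- For MIN-2SAT, take disjoint positive clauses.
- For MINSAT, take the unit clauses x and ¬x for each pair.
- For biclique node deletion, take a complete bipartite graph minus a perfect matching.
- For clique edge deletion, take a complete graph minus a perfect matching. Add a universal vertex, and let f depend only on the edges at that vertex.

Thus each of the five problems takes Θ(log N / log log N) rounds for every constant factor above 2.

### 3.1 Transforming SM2 and SM2-multi to pair cover

**Lemma 1.** *SM2-multi with a monotone objective reduces to pair cover on n = 2N² elements. The reduction takes polynomial time and preserves both the factor and the number of rounds.*

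**Proof:** Feasibility of the constraints, with any additional bounds on the variables, reduces to 2SAT in time polynomial in N and the number of constraints [2].

Consider all labels (i,p) and (j,q) with 1 ≤ p ≤ u_i and 1 ≤ q ≤ u_j, possibly equal. If every feasible z has z_i ≥ p or z_j ≥ q, create a pair of new elements with these labels. Pad to N² pairs with elements that have no label.

For a set X, let x(X)_i be the largest p for which X has an element labelled (i,p), or 0 if there is none. We have x(X∪Y) = x(X)∨x(Y) and x(X∩Y) ≤ x(X)∧x(Y). Hence X ↦ f(x(X)) is monotone and submodular.

A feasible z yields a cover X with x(X) ≤ z. It remains to show that for every cover X there is a feasible z ≤ x := x(X). Such a z can then be found by 2SAT, and f(z) ≤ f(x).

For any i and j, some feasible z has z_i ≤ x_i and z_j ≤ x_j. Otherwise X would miss the pair labelled (i, x_i+1), (j, x_j+1). If one of these labels is out of range, use the other label twice. They cannot both be out of range, since the constraints are feasible.

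The coordinatewise median of three feasible vectors is feasible. Indeed, each of the two terms of a constraint is at most its median value in at least two of the vectors. So in one of the vectors both terms are.

Now let I be a set of at least three coordinates, and choose distinct i₁, i₂, i₃ ∈ I. By induction there are feasible vectors that are at most x on I∖{i₁}, I∖{i₂} and I∖{i₃}, respectively. Their median is at most x on I. ∎

### 3.2 Transforming to normal instances

**Lemma 2.** *Let 2 ≤ ρ ≤ n. Suppose an r-round algorithm returns, on normal instances, a cover of expected cost at most ρ·OPT + 1/2. Then pair cover has a ρ-approximation with r+2 rounds, which runs poly(n) copies of that algorithm in parallel.*

**Proof:** Query ∅ and the singletons. If the elements with f(a|∅) = 0 form a cover, it is optimal.

Otherwise try every element a* with f(a*|∅) > 0 in parallel. Scale f so that f(a*|∅) = 1. Let F consist of a* and the partners of all elements with f(a|∅) > 1. The function f(·|F) on the pairs missed by F, padded to n elements, is a normal instance. Call its optimum OPT′.

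Suppose a* has the largest singleton value in an optimal cover. Then that cover contains F, so f(F) + OPT′ ≤ OPT. Since f(F) ≥ 1 and ρ ≥ 2,

$$f(F)+\rho\,\mathrm{OPT}'+1\le \rho\,\mathrm{OPT}.$$

By Markov's inequality, one run has cost at most ρ·OPT′ + 1 with probability at least 1/(2ρn+2). Make O(n²) independent runs for each a*, and add F to each output. Evaluate all the resulting covers in a final round and return the best. ∎

## 4 Finding a cover and a packing

The next lemma is the main subroutine for Theorem 1. It maintains an integer priority for each element. In every round it raises at least one priority in each pair. Raising a priority may multiply the element's expected gain by α. The key property is that an element's expected gain cannot fall while it is being raised, so its partner's excess can be matched over the following rounds.

**Lemma 3.** *Let f be normal, B > 0 and 2 ≤ α ≤ n. Let T be an integer with 8(log_α n + 2) ≤ T ≤ n, and put κ = 1 + α²/T. In T+1 rounds one can find a cover X and a packing y with*

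$$\min\{f(X),B\}\le B/2+4\kappa|y|.$$

**Proof:** The function f_B = min(f, B) is monotone and submodular. For an integer vector w ≥ 0, put

$$\hat f_B(w)=\sum_{k\ge1} f_B(\{a:w_a\ge k\}).$$

If b is the gain vector of f_B for an order of H, then ⟨b,w⟩ ≤ f̂_B(w) by (1). Equality holds when the order is by decreasing w.

Let the ξ_a be independent nonnegative integers with Pr[ξ_a ≥ k] = α^{−k}. For an integer vector z ≥ 0, order H by decreasing z+ξ, breaking ties by index. Let b(z) be the expected gain vector of f_B for this order, and let P(z) = E f̂_B(z+ξ). Then

$$\hat f_B(z)\le P(z),\qquad P(0)\le B\,\mathbb E\max_a\xi_a\le B(\log_\alpha n+2). \tag{3}$$

Let z′ = z + 1_A for a set A. Applying the gain vector of the order for z′+ξ to both z′+ξ and z+ξ gives

$$P(z')-P(z)\le \sum_{a\in A}b_a(z'). \tag{4}$$

We also have

$$b_a(z)\le b_a(z')\le\alpha\, b_a(z)\quad(a\in A),\qquad\quad b_a(z')\ge b_a(z)/\alpha\quad(a\notin A). \tag{5}$$

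To see this, note that ξ_a+1 is distributed as ξ_a conditioned on ξ_a ≥ 1, an event of probability 1/α. So b_a(w+1_a) ≤ α b_a(w) for every w. An element's gain can only grow when it has fewer predecessors. This gives b_a(z) ≤ b_a(z′) ≤ b_a(z+1_a) for a ∈ A, and b_a(z) ≤ b_a(z′+1_a) for a ∉ A. These inequalities prove (5).

*The algorithm.* Start with z⁰ = 0, an account L_a = 0 for each element, and a level M_e = 0 for each pair. Let b̃^t ≥ 0 estimate b(z^t) within η = Bn^{−4} in every coordinate. For t = 0, …, T−1:

1. Put W_a = L_a + α b̃^t_a. For each pair e = {a,a′}, replace M_e by max{M_e, min(W_a, W_{a′})}.
2. Let A be the set of elements a with W_a ≤ M_e, where e is the pair of a. Put z^{t+1} = z^t + 1_A.
3. Compute b̃^{t+1}, and add b̃^{t+1}_a to L_a for each a ∈ A.

We claim that after t steps, for every a ∈ e,

$$L_a-2\alpha\eta\;\le\; M_e\;\le\; L_a+\alpha^2\tilde b^{\,t}_a+2\alpha^2\eta t. \tag{6}$$

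For the left inequality, L_a changes only when a ∈ A. By (5), its new value is at most W_a + 2αη ≤ M_e + 2αη.

The right inequality survives step 1, because an increased level is at most W_a. There are then two cases.

- If a ∈ A, then L_a does not decrease, and b̃^{t+1}_a ≥ b̃^t_a − 2η by (5).
- If a ∉ A, then (5) gives L_a + α² b̃^{t+1}_a ≥ W_a − 2α²η > M_e − 2α²η.

This proves (6).

*The packing.* Put

$$\bar b=\frac{\sum_{t=1}^T b(z^t)+\alpha^2 b(z^T)}{\kappa T},\qquad y_e=\max\Big\{0,\ \frac{M_e}{\kappa T}-3T\eta\Big\}.$$

Since κT = T+α², the vector b̄ is an average of gain vectors. So b̄(Y) ≤ f(Y) for all Y. By (6), y_e ≤ b̄_a for both a ∈ e. Hence y is a packing.

*The cover.* In every step, A meets every pair. So X = {a : z^T_a ≥ T/2} is a cover. By (3), (4) and (6),

$$
\begin{aligned}
\tfrac T2\, f_B(X)&\le P(z^T)\le P(0)+\sum_a (L_a+T\eta)\\
&\le B(\log_\alpha n+2)+2\kappa T\,(|y|+3nT\eta)+n(2\alpha+T)\eta .
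\end{aligned}
$$

Divide by T/2. The first term becomes at most B/4. Since κT ≤ 2n², the terms containing η total O(B/n) ≤ B/4. ∎

**Corollary 1.** *With α, T and κ as in Lemma 3, T+2 rounds suffice to find a cover X and a packing y with*

$$f(X)\le 16\kappa\,\mathrm{OPT}+2/n,\qquad |y|\ge(\mathrm{OPT}-2/n)/(16\kappa).$$

**Proof:** Run Lemma 3 in parallel for all powers of two B in [1/n, n⁴]. Keep the cheapest cover and the largest packing.

For the smallest such B exceeding 8κ·OPT, the lemma gives f(X) < B ≤ max(16κ·OPT, 2/n). If OPT ≥ 2/n, some B lies in (OPT/2, OPT]. For that B, the lemma gives |y| ≥ B/(8κ). ∎

## 5 Approximations for SM2 and SM2-multi

By Lemmas 1 and 2, it suffices to obtain expected cost ρ·OPT + o(1) on normal instances of pair cover.

### 5.1 Factors between log N and N

Let log N ≤ ρ ≤ N. Apply Corollary 1 with α = ρ^{1/3} and T = ⌈8(log_α n + 2)⌉. Then 16κ ≤ 16 + α² ≤ ρ, and the number of rounds is O(log N / log ρ). This proves the upper bound of Theorem 1 in this range.

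### 5.2 The (2+ε)-approximation algorithm

A packing supplies step sizes for a procedure in which the two elements of each pair pay almost equally. Given the current set S, call a pair *live* if both of its elements have marginal value above n^{−2}. Otherwise call it *dead*. A dead pair stays dead as S grows.

**Lemma 4.** *Let f be normal, y a packing, α ≥ 2 and 0 < δ ≤ 1/4. In O(log_α n + α/δ) rounds one can find a random set S with*

$$\mathbb E\,\Phi(S)\le\Phi(\emptyset)+\delta|y|,\qquad \mathbb E\,\mathrm{opt}(S)\le \mathrm{OPT}-|y|/8+1/n .$$

**Proof:** Start with S = ∅ and accounts L_a = 0. Repeat the following ⌈4 log_α n + 2 + α/δ⌉ times.

1. Query the marginals g_a = f(a|S). In each live pair e, select an element a with the smaller account, and put p_a = min(1, δy_e/g_a).
2. Sample each selected element independently with probability p_a.
3. For every selected a, query its marginal γ_a with respect to S and the sampled elements of smaller index. Add p_aγ_a to L_a.
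4. Add the sampled elements to S in order of index.

Let b be the gain vector of the final S. The coin of a is independent of γ_a, so E b_a = E L_a. Each increment is at most δy_e and goes to the smaller account, so |L_a − L_{a′}| ≤ δy_e. For an optimal cover C this gives

$$\mathbb E\,[\,b(H\setminus C)-b(C)\,]\le\delta|y|. \tag{7}$$

With (2), this proves the first claim.

Consider a pair that is live at the end. Its selected element never had p_a = 1. Whenever γ_a ≤ g_a/α, the marginal of a fell by a factor of at least α. This can happen at most 2 log_α n + 1 times for each element. Every other step added at least δy_e/α to one of the two accounts. Therefore L_a + L_{a′} ≥ y_e.

Every dead pair meets Z = {a : f(a|S) ≤ n^{−2}}. The y-values of the dead pairs thus total at most f(Z) ≤ f(S) + 1/n.

Adding the two cases and taking expectations gives |y| ≤ 2E b(H) + 1/n. By (7),

$$\mathbb E\,b(C)\ge \tfrac12\big(\mathbb E\,b(H)-\delta|y|\big)\ge |y|/8-1/n.$$

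The second claim follows from (2). ∎

**Proof of the upper bound in Theorem 1 for ρ ≤ log N:** We may assume ε ≤ 1. Put

$$\alpha=(\log n)^{1/3},\quad T=\lceil 8(\log_\alpha n+2)\rceil,\quad k=\lceil256\ln(64/\varepsilon)\rceil,\quad \delta=\varepsilon/(2k).$$

For large n we have κ ≤ 2.

Starting from S = ∅, perform k stages. In each stage, apply Corollary 1 to f(·|S), apply Lemma 4 to the resulting packing, and add its output to S. The packing satisfies

$$(\mathrm{opt}(S)-2/n)/32\le |y|\le \mathrm{OPT}.$$

So a stage increases Φ by at most δ·OPT in expectation. It leaves an expected residual optimum of at most (1−1/256)·opt(S) + 2/n. After k stages,

$$\mathbb E f(S)\le\mathbb E\,\Phi(S)\le(2+\varepsilon/2)\,\mathrm{OPT},\qquad \mathbb E\,\mathrm{opt}(S)\le\frac{\varepsilon}{64}\mathrm{OPT}+\frac{512}{n}.$$

Complete S with the cover from Corollary 1 for f(·|S). This adds at most 32·opt(S) + 2/n. The expected total cost is at most (2+ε)·OPT + O(1/n). The number of rounds is O(k(T + α/δ)), which is O(log n / log log n) for fixed ε. ∎

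### 5.3 The 2-approximation algorithm

For Theorem 2 the imbalance in (7) must be negligible. Taking δ that small would cost too many rounds. Instead we choose at random among several unbalanced batches, so that their imbalances cancel.

The algorithm maintains a set S, initially empty, and a weight ω_e for each live pair, initially 1/2. It works in phases. Each phase begins by querying g_a = f(a|S) for all a. Only elements of live pairs take part in the phase, and all other elements have sampling rate 0.

**Step 1: choosing the rates.** For a live pair e = {a,a′}, put x̄_a = 2ω_e g_{a′}. Let h range over 1, 1/2, 1/4, …, down to the first value that is at most 1/(8n). In one round, estimate all the quantities

$$m_a(h)=\mathbb E\, f(a\,|\,S\cup R(h\bar x))/g_a .$$

Let σ_a be the largest h whose estimate is at least 3/8. Then

$$m_a(\sigma_a)\ge1/4,\qquad m_a(h)\le1/2\ \text{ for every tested }h>\sigma_a. \tag{8}$$

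Replace ω_e by 2ω_e·min(σ_a, σ_{a′}), and put x_a = ω_e g_{a′}. Let ≺ order the elements by increasing σ_a.

This step is well defined. An element that is itself sampled has marginal 0, so (8) gives x_a ≤ σ_a x̄_a ≤ 3/4. Marginals only decrease, so x̄ ≤ 2 in the next phase, as it is in the first. At the smallest h, the set R(hx̄) is therefore empty with probability at least 3/4, and σ_a exists.

If c ≺ a, then x_c ≤ σ_c x̄_c ≤ σ_a x̄_c. Hence

$$\mathbb E\, f\big(a\,\big|\,S\cup\{c\in R(x):c\prec a\}\big)\ge g_a/4 . \tag{9}$$

The vector d defined by d_a = x_a g_a = ω_e g_a g_{a′} is balanced: d_a = d_{a′} ≤ 1.

**Step 2: adding a batch.** Let s ≥ 0 be random with density p(s) = 3(1+s)^{−4}. Then

$$\mathbb E s=\tfrac12,\qquad \mathbb E s^2=1,\qquad \mathbb E[s\,1_{s\le1}]=\tfrac14.$$

For a vector φ with entries in [1/128, 1], the *batch* for φ is obtained by drawing s and then taking R((sφ_a x_a)_a). Its elements are added in the order ≺.

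Write the expected gain of a in this batch as β_a(φ)d_a. Averaging over the coin of a shows that β_a(φ) is the mean of

$$\frac{\min(1,s\varphi_ax_a)}{x_a}\cdot\frac{f(a\,|\,S\cup\{\text{sampled }c\prec a\})}{g_a}.$$

This variable lies in [0, sφ_a], so its mean can be estimated in one round. Applying (9) on the event s ≤ 1 gives

$$\varphi_a/16\le\beta_a(\varphi)\le\varphi_a. \tag{10}$$

Start with φ⁰ = (1,…,1). For j = 0, 1, …, with probability 1/32 add a fresh batch for φ^j to S and end the phase. Otherwise compute an estimate β̃^j of β(φ^j), and put

$$\varphi^{j+1}_a=\tfrac{32}{31}\Big(\varphi^j_a-\tilde\beta^j_a+\tfrac1{64}\Big). \tag{11}$$

By (10), the entries stay in [1/128, 1].

**Lemma 5.** *A phase increases Φ by at most n^{−3} in expectation.*

**Proof:** Imagine that the whole sequence φ⁰, φ¹, … is generated first. The stopping index is independent of this sequence, and equals j with probability π_j = (1/32)(31/32)^j. By (11), the following sum telescopes:

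$$\sum_{j\ge0}\pi_j\tilde\beta^j_a=\sum_{j\ge0}\pi_j\Big(\varphi^j_a-\tfrac{31}{32}\varphi^{j+1}_a+\tfrac1{64}\Big)=\tfrac1{32}+\tfrac1{64}.$$

So the expected gain of every a is within n^{−4} of (3/64)d_a. Since d is balanced, (2) proves the lemma. ∎

It remains to bound the number of phases. Each phase doubles the weight of a live pair, and may then cut it by a large factor. We charge these cuts to decreases in the marginals.

**Lemma 6.** *There is an absolute constant θ > 0 such that a given pair is live after k phases with probability at most 16n⁷·2^{−θk}.*

**Proof:** Put c₀ = 2·257⁴ and θ = 1/(4c₀). Fix e = {a,a′}. Just after Step 1 of a phase, let Ψ = ω_e^{−θ} g_a g_{a′} if e is live, and Ψ = 0 otherwise. In the first phase, Ψ ≤ 16n. For a live pair, ω_e ≤ 1/g_{a′} ≤ n², so Ψ ≥ n^{−6}. By Markov's inequality, it suffices to show that each phase multiplies E Ψ by at most 2^{−θ}.

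Condition on the state after Step 1, with e live, and on the chosen vector φ. Couple the batches at all scales by independent uniform variables U_c ∈ [0,1]. For t ≥ 0, put

$$R_t=\{c:U_c\le t\varphi_cx_c\},\qquad \Gamma(t)=\frac{f(a|S\cup R_t)\,f(a'|S\cup R_t)}{g_ag_{a'}}.$$

The batch added is R_s. The process Γ is nonincreasing, takes values in [0,1], and is independent of s. Let q = E[1−Γ(s)].

For u ≥ t we have p(u−t) ≤ (1+t)⁴p(u). Therefore E[1−Γ(s+t)] ≤ (1+t)⁴q. For 0 ≤ h ≤ 1 this yields

$$\mathbb E[\Gamma(s)-\Gamma(s+256h)]\le\big((1+256h)^4-1\big)q\le257^4hq. \tag{12}$$

Let σ be the value of min(σ_a, σ_{a′}) in the next phase, with σ = 1 if e is then dead. The next value of Ψ is at most 2^{−θ}σ^{−θ}Γ(s) times the present one.

The vector x̄′ used in Step 1 of the next phase satisfies x̄′_c ≤ 2x_c ≤ 256φ_c x_c. Given s and R_s, the elements outside R_s belong to R_{s+256h} independently, each with probability at least min(1, 256hφ_c x_c). So R_{s+256h} stochastically contains R_s ∪ R(hx̄′). This remains true given σ, because the estimates use fresh randomness.

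Let h = 2^{−j} with j ≥ 0. If σ < h, then by (8) one of a and a′ has m(h) ≤ 1/2 in the next phase. The conditional expectation of Γ(s+256h) is then at most Γ(s)/2. With (12),

$$\mathbb E[\Gamma(s)\,1_{\sigma<h}]\le2\,\mathbb E[\Gamma(s)-\Gamma(s+256h)]\le c_0hq .$$

Finally, σ^{−θ} = 1 + (2^θ−1) Σ_{j≥0} 2^{θj} 1_{σ<2^{−j}}. Thus

$$\mathbb E[\Gamma(s)\sigma^{-\theta}]\le1-q+c_0q(2^\theta-1)\sum_{j\ge0}2^{(\theta-1)j}\le1-q+4c_0\theta q=1 . \qquad ∎$$

**Proof of Theorem 2:** Run k = ⌈11 log n / θ⌉ phases. By Lemma 6, all pairs are then dead, except with probability O(n^{−3}).

Each iteration of Step 2 ends its phase with probability 1/32. By the Chernoff bound, the k phases use at most 64k iterations, except with probability e^{−k/4} = O(n^{−3}). If this limit is exceeded, or a pair remains live, return H.

Otherwise return S ∪ {a : f(a|S) ≤ n^{−2}}. This is a cover of cost at most f(S) + 1/n ≤ Φ(S) + 1/n. By Lemma 5, the expected cost of the output is at most

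$$2\,\mathrm{OPT}+kn^{-3}+1/n+n\cdot O(n^{-3})=2\,\mathrm{OPT}+o(1).$$

The number of rounds is O(k) = O(log n). Lemma 2 removes the additive term, and Lemma 1 completes the proof. ∎

## 6 A lower bound over totally unimodular constraints

If the two coefficients in every constraint have opposite signs, the least feasible vector minimizes every monotone objective, and no queries are needed. The constraints of pair cover are totally unimodular, yet they require all the rounds in Theorem 1.

**Theorem 3.** *Let r, K ≥ 1 be integers, let ρ ≥ 1, and let*

$$m\ge K\,\big(72\rho(r+1)\big)^{r+1}.$$

*There is a distribution on matroid rank functions on m pairs such that every r-round algorithm with at most Q queries returns a ρ-approximate cover with probability at most (Q+2)·2^{−K}.*

**Proof:** Put t = ⌈2ρ⌉(r+1)K and α = 24t/K. Then α ≤ 72ρ(r+1), so m ≥ 8tα^r.

Give each pair an independent *level* ℓ ∈ {1,…,r+1}, with Pr[ℓ ≥ j] = α^{−(j−1)}. Independently, call one of its two elements *cheap*, chosen uniformly. Let C_j be the set of cheap elements of level j, and let I be the set of all elements that are not cheap. Define

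$$f(X)=\min\Big\{t,\ |X\cap I|+\sum_{j=1}^{r+1}\min(|X\cap C_j|,K)\Big\}.$$

This is the rank function of a truncated partition matroid. The cheap elements form a cover of cost at most (r+1)K < t/ρ. It therefore suffices to show that the output almost always has cost t.

Let D_k be the following information: which pairs have level at most k, their levels, and their cheap elements. The function

$$f_k(X)=\min\Big\{t,\ \big|X\setminus(C_1\cup\dots\cup C_k)\big|+\sum_{j=1}^{k}\min(|X\cap C_j|,K)\Big\}$$

is determined by D_k, and f ≤ f_k ≤ t.

*Claim. If 1 ≤ k ≤ r and X is determined by D_{k−1}, then f(X) = f_k(X) except with probability 2^{−K}.*

Condition on D_{k−1}, and let q be the number of pairs of level at least k that meet X.

- Suppose q ≥ 4t. Each of these pairs independently contributes an element to X∩I with probability at least 1/2. By Hoeffding's inequality, |X∩I| ≥ t except with probability e^{−t/2} ≤ 2^{−K}. In that event both functions equal t.
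- Suppose q < 4t. The number of these pairs with level above k is binomial, with mean at most 4t/α = K/6. It is less than K except with probability (e/6)^K ≤ 2^{−K}. In that event |X∩C_j| < K for all j > k, and the two functions agree.

This proves the claim.

Fix the random bits of the algorithm. Consider the run in which the queries of round k are answered by f_k. Its queries in round k are determined by D_{k−1}, and its output is determined by D_r. By the claim, this run coincides with the true run except with probability Q·2^{−K}.

The expected number of pairs of level r+1 is at least 8t. There are at least 4t such pairs, except with probability e^{−t} ≤ 2^{−K}. Given D_r, their cheap elements are independent and uniform. A cover determined by D_r meets all these pairs. It therefore contains at least t elements of I and costs t, except with probability 2^{−K}. Summing the three error probabilities proves the theorem. ∎

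**Proof of the lower bound in Theorem 1:** At least one round is needed. Indeed, for f(X) = |X∩I| the optimum is 0, and a cover chosen without queries attains it with probability at most 2^{−m}.

For r ≥ 1, apply Theorem 3 with m = ⌊N/2⌋ and K = ⌈√N⌉ + 2. If Q ≤ 2^{√N}, then (Q+2)·2^{−K} ≤ 1/2. So a ρ-approximation must violate the hypothesis on m, which gives

$$(r+1)\log\big(72\rho(r+1)\big)\ge(1/2-o(1))\log N.$$

Either r+1 ≥ log N, or this inequality gives r+1 = Ω(log N / log(ρ log N)). Since r ≥ (r+1)/2, the bound follows in both cases. ∎

For polynomially many queries we can take K = O(log N). Theorem 3 then shows that any fixed number r of rounds forces a factor Ω((N / log N)^{1/(r+1)}).

## 7 Conclusions

For monotone objectives, Hochbaum's factor 2 can be attained in logarithmically many rounds of queries, for multi-sets as well as sets. For every fixed ε > 0, the optimal number of rounds is determined up to a constant for all factors from 2+ε to N. The hardest instances need only disjoint covering constraints and a matroid rank function.

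One gap remains. At the factor 2 itself, we have not determined whether the answer is Θ(log N / log log N), Θ(log N), or something in between.
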